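# A Short Proof of the Haussler–Opper Bounds on the Mutual Information Between a Parameter and a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter is drawn from a prior, and $n$ observations are then drawn independently from the distribution that it indexes. Haussler and Opper bounded the mutual information between the parameter and the observations from below in terms of Hellinger distances, and from above in terms of relative entropies. We prove their theorem with no preliminary lemmas, obtaining each of the two main bounds from one application of Jensen's inequality to a real random variable. The lower bound rests on the symmetry between the true parameter and a draw from the posterior. The parameter space is arbitrary, the observations may be discrete or continuous, and the information may be infinite.

## 1 Introduction

Suppose that an unknown parameter $\theta$ is selected from a space $\Theta$ according to a prior, and that a statistician sees independent observations $Y^n=Y_1,\ldots,Y_n$ from a distribution indexed by $\theta$. The mutual information $I(\Theta;Y^n)$ measures how much the sample reveals about the parameter. It is also the average price of not knowing $\theta$ when the observations are predicted by the Bayes method under logarithmic loss. For this reason it appears throughout density estimation, learning theory and universal coding.

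For smooth finite-dimensional families, the asymptotics of this quantity and of the associated risk were studied by Ibragimov and Hasminskii [7] and by Clarke and Barron [3]. The main theorem of Haussler and Opper [5] needs no smoothness and holds for every $n$. It bounds $I(\Theta;Y^n)$ using only the prior and the distances between pairs of distributions in the family. They attribute the upper bound to Barron [1], and they extended both bounds in [6].

The proof in [5] uses two lemmas. For the upper bound, Hölder's inequality shows that the functional $u\mapsto\ln\mathbb E e^{u}$ is convex, and Jensen's inequality is then applied to a random function $u$. For the lower bound, the mutual information is embedded in a family of quantities $I_\lambda$. One use of Jensen's inequality compares $I_1$ with $I_{1/2}$, and a second compares $I_{1/2}$ with the Hellinger expression. The later proofs of the lower bound by Bontemps, Boucheron and Gassiat [2, Appendix A] and by Kolchinsky and Tracey [8, Section III] also use Jensen's inequality twice. The treatment in [8], for finite mixtures, is the most compact that we know. It retains the intermediate quantity, and quotes the convexity lemma for the upper bound.

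The proof given here works with the density $r_\theta$ of the posterior with respect to the prior. The upper bound follows because $r_\theta$ has prior mean one. For the lower bound we draw a second parameter $\theta$ from the posterior. It is interchangeable with the true parameter $\theta^*$, so the mutual information is the mean of $\ln\sqrt{r_{\theta^*}r_\theta}$. The square root in the Hellinger distance thus enters through an identity, and no intermediate quantity is needed.

The ingredients have precedents. Our upper bound is a direct use of the classical device of dividing by a sum before comparing geometric and arithmetic means (see [4]), and we claim no new idea there. The symmetry of a posterior draw is often called the Nishimori identity. Liu and Zadik [9], for example, combine it with data processing to bound a rate–distortion functional. The expression in the tighter lower bound also occurs in the theory of expurgated error exponents, where Scarlett et al. [10, Theorem 3] relate it by duality to a minimization over joint laws of two inputs and one output. The law used below is one such joint law. We have not seen the present derivation of the lower bound elsewhere, and it does not rely on any of these results.

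Section 2 states and proves the theorem. Section 3 illustrates the argument with two examples, and Section 4 concludes.

## 2 Definitions and Main Result

Let $\pi$ be a prior on a measurable space $\Theta$. We write $\mathbb E_\Theta$ and $\mathbb E_{\Theta^*}$ for integration of $\theta$ and $\theta^*$ against $\pi$. Given $\theta$, the observations are independent, each with density $p(y|\theta)$ with respect to a fixed $\sigma$-finite measure $\nu$. The density is jointly measurable in $y$ and $\theta$. Taking $\nu$ to be counting measure covers countable observation spaces. Put

$$
p(y^n|\theta)=\prod_{t=1}^n p(y_t|\theta),\qquad p(y^n)=\mathbb E_\Theta\, p(y^n|\theta).
$$

The risk at $\theta^*$ and the mutual information are

$$
R(\theta^*)=\mathbb E_{Y^n|\theta^*}\ln\frac{p(y^n|\theta^*)}{p(y^n)},\qquad I(\Theta;Y^n)=\mathbb E_{\Theta^*}R(\theta^*).
$$

With the normalization of [5], the relative entropy and the squared Hellinger distance between two parameters are

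$$
\Delta_K(\theta^*,\theta)=\int p(y|\theta^*)\ln\frac{p(y|\theta^*)}{p(y|\theta)}\,d\nu,
\qquad
\Delta_H(\theta^*,\theta)=2\int\Big(\sqrt{p(y|\theta^*)}-\sqrt{p(y|\theta)}\Big)^2d\nu .
$$

Expanding the square gives $\int\sqrt{p(y|\theta^*)p(y|\theta)}\,d\nu=1-\frac14\Delta_H(\theta^*,\theta)$.

For probability densities $f$ and $g$, the negative part of $\ln(f/g)$ is at most $g/f$, so its mean under $f$ is at most $1$. Expectations of such log ratios are therefore always defined, possibly as $+\infty$, and may be added and iterated. We use the conventions $e^{-\infty}=0$ and $-\ln0=\infty$.

**Theorem 1** (Haussler and Opper [5]). *For all $n\ge1$,*

$$
\begin{aligned}
-\mathbb E_{\Theta^*}\ln\mathbb E_\Theta\, e^{-\frac n4\Delta_H(\theta^*,\theta)}
&\le-\mathbb E_{\Theta^*}\ln\mathbb E_\Theta\Big(1-\tfrac14\Delta_H(\theta^*,\theta)\Big)^n\\
&\le I(\Theta;Y^n)\\
&\le-\mathbb E_{\Theta^*}\ln\mathbb E_\Theta\, e^{-n\Delta_K(\theta^*,\theta)} .
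\end{aligned}
$$

**Proof:** Let $M$ be the marginal distribution of $Y^n$. The set where $0<p(y^n)<\infty$ has probability one under $M$, and hence under $\pi$-almost every $\theta$. We discard its complement and the exceptional parameters, which changes no term of the theorem. Define

$$
r_\theta(y^n)=\frac{p(y^n|\theta)}{p(y^n)}.
$$

As a function of $y^n$, this is the density of the sample given $\theta$ with respect to $M$. As a function of $\theta$, it is the posterior density with respect to $\pi$, and $\mathbb E_\Theta\, r_\theta(y^n)=1$. Independence of the observations gives

$$
\mathbb E_{Y^n|\theta^*}\ln\frac{r_{\theta^*}}{r_\theta}=n\Delta_K(\theta^*,\theta),
\qquad
\int\sqrt{r_{\theta^*}r_\theta}\;dM=\Big(1-\tfrac14\Delta_H(\theta^*,\theta)\Big)^n. \tag{1}
$$

*Upper bound.* Fix $\theta^*$. Whenever $\Delta_K(\theta^*,\theta)<\infty$, Equation (1) and Jensen's inequality give

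$$
e^{R(\theta^*)-n\Delta_K(\theta^*,\theta)}
=\exp\big(\mathbb E_{Y^n|\theta^*}\ln r_\theta\big)
\le\mathbb E_{Y^n|\theta^*}\,r_\theta .
$$

The right side has prior mean $1$. Integrating over these $\theta$ and taking logarithms, we obtain

$$
R(\theta^*)\le-\ln\mathbb E_\Theta\, e^{-n\Delta_K(\theta^*,\theta)}. \tag{2}
$$

(If these $\theta$ form a null set, the right side of (2) is infinite and (2) is trivial.) Averaging over $\theta^*$ proves the upper bound.

*Lower bounds.* Draw $\theta^*$ from the prior, then $y^n$ given $\theta^*$, and then $\theta$ from the posterior given $y^n$. Let $\mathbb E$ without a subscript refer to this experiment. With respect to $\pi\times M\times\pi$, the triple $(\theta^*,y^n,\theta)$ has density

$$
w=r_{\theta^*}(y^n)\,r_\theta(y^n),
$$

which is almost surely positive. Since $w$ is symmetric in $\theta^*$ and $\theta$, both $\ln r_{\theta^*}$ and $\ln r_\theta$ have mean $I(\Theta;Y^n)$. Also, $w$ is the conditional density of $(y^n,\theta)$ given $\theta^*$, with respect to $M\times\pi$. Applying Jensen's inequality conditionally on $\theta^*$, we get

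$$
I(\Theta;Y^n)
=-\mathbb E\ln w^{-1/2}
\;\ge\;-\mathbb E_{\Theta^*}\ln\mathbb E\big[w^{-1/2}\,\big|\,\theta^*\big]
=-\mathbb E_{\Theta^*}\ln\mathbb E_\Theta\int\sqrt{w}\;dM . \tag{3}
$$

By (1), this is the second inequality of the theorem. The first holds because $0\le1-\frac14\Delta_H\le e^{-\Delta_H/4}$. $\square$

The two factors of $w$ need not be weighted equally. For $0<\lambda<1$, replace $w^{-1/2}$ in (3) by $r_{\theta^*}^{-\lambda}r_\theta^{-(1-\lambda)}$, whose logarithm has the same mean. The same line then gives

$$
I(\Theta;Y^n)\ge-\mathbb E_{\Theta^*}\ln\mathbb E_\Theta\Big(\int p(y|\theta^*)^{1-\lambda}p(y|\theta)^{\lambda}\,d\nu\Big)^n,
$$

which is the extension to general exponents (see [6, 8]).

## 3 Examples

Our first example has vanishing densities and infinite relative entropies, and the argument loses nothing on it. Let every observation equal $f(\theta)$, where $f$ has countable range, and let $q(\theta^*)=\pi\{\theta:f(\theta)=f(\theta^*)\}$. The posterior draw lies in the same level set of $f$ as $\theta^*$, so $w^{-1/2}=q(\theta^*)$ almost surely. This is constant given $\theta^*$, and (3) is an equality. Moreover, $\Delta_K$ is zero within a level set and infinite between level sets. Thus the tighter lower bound and the upper bound both equal $-\mathbb E_{\Theta^*}\ln q(\theta^*)$, the entropy of $f(\Theta)$, whether or not it is finite.

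The second example shows that, in contrast to (2), the lower bound can fail for an individual $\theta^*$. Toss once a coin whose bias is uniformly distributed on $\{0,\frac12,1\}$. The marginal distribution of the toss is fair, so $R(\frac12)=0$. On the other hand,

$$
-\ln\mathbb E_\Theta\Big(1-\tfrac14\Delta_H(\tfrac12,\theta)\Big)=\ln\frac{3}{1+\sqrt2}>0 .
$$

Any proof of the lower bound must therefore use the fact that $\theta^*$ is itself drawn from the prior. In Section 2 this fact supplies the symmetry behind the first equality in (3).

## 4 Conclusion

Theorem 1 follows from two properties of Bayes' rule: the posterior has total mass one, and a draw from it is interchangeable with the true parameter. Each property yields one of the main bounds after a single use of $\mathbb E\ln Z\le\ln\mathbb EZ$. Hölder's inequality, convexity on a space of functions, the quantities $I_\lambda$ and the lemma comparing them are all unnecessary. The hypotheses and constants are those of [5], so every use made of the theorem there is unaffected.
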